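# Size-Transferability of Graph Transformers with Arbitrary Positional Encodings

Claude

*Autonomous unpublished manuscript*

## Abstract

Guarantees for running a Graph Transformer (GT) on graphs larger than its training graphs are conditional: the GT transfers if its positional encoding (PE) converges to a limit. We show that neither convergence nor a limit model is needed, provided the encoding is carried to the large graph in the right way. Let each node of a large graph take its PE from its own random training subgraph. For every graph and every bounded PE, these subgraphs can be coupled so that one pass of a deep GT over the large graph reproduces each node's output on its own subgraph, with average error $O(D^{-1/2})$. Here $D$ is the average number of nodes attended to during training. The bound is independent of the size of the large graph, is uniform over the weights, and also holds for gradients. For one convolution of $q$-dimensional encodings, the worst-case error is exactly of order $\min\{1,\sqrt{q/D}\}$. For given weights, a suitable coupling is found by a convex program that calls the encoder only on graphs of the training size.

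## 1 Introduction

A Graph Transformer (GT) applies attention to node features that have been augmented with a positional encoding (PE). Attention over a large graph is costly, so one would like to train on small graphs and keep the weights for large ones. A model for which this works is called *size-transferable*.

Porras-Valenzuela et al. (2026) reduced this property to a property of the PE. For $n$ nodes sampled from a manifold of dimension $d\ge3$, they bound the distance between a dense attention layer and its limit by a constant times $\Delta_\Psi+(\log n/n)^{1/d}$, where $\Delta_\Psi$ is the distance between the PE and its own limit. They then control $\Delta_\Psi$ for convolutional PEs and, given an eigengap and a suitable choice of signs, for Laplacian eigenvectors.

Two questions remain. The first is which PEs can be transferred at all. Many have no limit: eigenvectors rotate freely in a degenerate eigenspace, and cluster labels or fitted embeddings can change completely when one node is added. The second is what happens when the large graph comes from no model and the training graph is a random induced subgraph, as in the benchmark experiments of that paper.

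Recomputing the PE on the large graph cannot work in general, because an encoder may behave differently at different sizes. We instead replace the choice of signs by a more flexible alignment. Each node receives the encoding it has in some training subgraph, and the subgraphs of different nodes are chosen jointly. We call this *synchronization*. It answers both questions.

- **[C1]** Every bounded PE on every graph has a synchronization under which a GT of any fixed depth, with dense or with masked attention, transfers with error $O(D^{-1/2})$ (Theorem 1). One synchronization serves all weights and all labels, so the whole risk landscape transfers (Corollary 2). An averaged form of the earlier reduction follows as a special case (Corollary 3).

We then determine the price of allowing arbitrary encodings.

- **[C2]** The rate is optimal. For one convolution of $q$-dimensional encodings, a training degree of order $q/\epsilon^2$ is sufficient for error $\epsilon$. In the worst case it is also necessary, however the large graph is encoded (Theorem 5).

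Finally, we make the result constructive.

- **[C3]** For trained weights, a synchronization with the same rate is computed by a convex program whose number of variables is linear in the number of nodes (Theorem 6). It uses no labels and treats the encoder as a black box.

## 2 Related Work

Transferability of graph networks is usually proved by comparison with a limit object (Ruiz et al., 2020; Keriven et al., 2020; Levie et al., 2021; Le and Jegelka, 2023). Keriven and Vaiter (2023) study the limits of specific PEs. Levin and Chandrasekaran (2026) obtain the rate $n^{-1/2}$ for a transformer evaluated on $n$ sampled tokens. In these results the input at a node is fixed before sampling or converges to a fixed signal. Here it may be any function of the sampled graph. Another line of work redesigns the encoder to make it invariant or stable (Lim et al., 2023; Huang et al., 2024; Kanatsoulis et al., 2025), whereas we leave the encoder unchanged.

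The closest mathematics concerns the sampling of constraint satisfaction problems, where an optimal labeling also depends on the sample. Goldreich et al. (1998) and Alon et al. (2003) treat dense instances, the latter through linear programming duality, an idea we also use. Barak et al. (2011) treat nearly regular graphs of large degree, with an unspecified polynomial rate. The optimal rate for dense Max-Cut was found recently (Bender and Krauthgamer, 2026; He, 2026; Bei and Wu, 2026), and the last of these papers also covers general constraints and percolation. Taking the PE to be a maximum cut in Theorem 1 gives a bound of this type, for which we claim no novelty. Those bounds compare optimal values. We match the law of a deep nonlinear computation node by node, while preserving exactly the law of each node's encoding.

Our proof combines Gaussian comparison for Lipschitz compositions (Bartlett and Mendelson, 2002), an offset in the supremum (Liang et al., 2015), and repeated halving of a sample (Talagrand, 1990).

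## 3 Graph Transformers with Arbitrary Positional Encodings

**Preliminary notation.** A graph $G$ has a set $\mathcal V$ of $N$ nodes, node features $x_v$, and features $e_{vu}$ on ordered pairs, all in Euclidean unit balls. A *mask* is a symmetric matrix $W\in[0,1]^{N\times N}$ whose degrees $d_v=\sum_uW_{vu}$ are positive. We write $\bar d=\frac1N\sum_vd_v$ and $P_{vu}=W_{vu}/d_v$. Layer $\ell$ has a mask $W^\ell$, with corresponding $d_v^\ell$, $\bar d^\ell$ and $P^\ell$. The subgraph $G[S]$ is obtained by restricting all of these data to $S\subseteq\mathcal V$.

Given encodings $Z=(z_v)_{v\in S}$ and weights $\theta$, a GT on $G[S]$ sets $h_v^0=(x_v,z_v)$ and computes, for $\ell=1,\dots,L$,

$$
h_v^\ell=F_\ell\left(\theta,\ h_v^{\ell-1},\ \frac{\sum_{u\in S}W^\ell_{vu}\gamma^\ell_{vu}\nu^\ell_{vu}}{\sum_{u\in S}W^\ell_{vu}\gamma^\ell_{vu}}\right). \tag{1}
$$

The score $\gamma^\ell_{vu}>0$ and the value $\nu^\ell_{vu}$ are functions $\gamma_\ell,\nu_\ell$ evaluated at $(\theta,h_v^{\ell-1},h_u^{\ell-1},e_{vu})$, and $0/0$ is read as $0$. The output is $\Phi_{G[S]}(\theta,Z)_v=h_v^L\in\mathbb R^r$.

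The all-ones mask with $\gamma=\exp\langle Qh_v,Kh_u\rangle$ gives dense softmax attention. The adjacency mask gives sparse attention, and with $\gamma\equiv1$ it gives a graph convolution with mean aggregation. Additive encodings, residual connections and multiple heads are obtained by widening and stacking layers.

A *positional encoder* $\Psi$ is any rule, possibly randomized, that assigns to $G[S]$ vectors $z_v\in\mathbb R^q$ with $\|z_v\|\le1$ for $v\in S$. We assume no continuity, locality or equivariance.

## 4 Transferability Analysis of GTs via a Sampling Perspective

### 4.1 Training graphs

Fix $\alpha\in(0,1]$, and let $S$ contain each node independently with probability $\alpha$. A *training sample* is a pair $\omega=(S,Z)$ with $Z=\Psi(G[S])$. Let $\mathbb P$ be its law, and let $\mathbb P_v$ be its law conditioned on $v\in S$. For $v\in S$, write $z_v(\omega)$ for the encoding of $v$ and

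$$Y_v(\omega)=\Phi_{G[S]}(\,\cdot\,,Z)_v$$

for its output, regarded as a function of $\theta$. The *training degree* is

$$D=\alpha\min_\ell\bar d^\ell .$$

For dense attention, $D=\alpha N$ is the expected number of training nodes, however sparse the graph seen by the encoder may be.

### 4.2 Synchronized encodings

**Definition 1 (Synchronization).** A synchronization of $\Psi$ on $G$ is a joint law of training samples $(\omega_v)_{v\in\mathcal V}$ such that $\omega_v\sim\mathbb P_v$ for every $v$. The synchronized encoding of $G$ is $Z^\star=(z_v(\omega_v))_{v\in\mathcal V}$.

Thus the encoding of each node has exactly the law it has during training. Only the dependence between nodes is chosen.

This choice matters. Suppose that $\Psi$ gives all nodes one random sign and that the network averages the encodings over a dense mask. Every training output is $\pm1$. If the $\omega_v$ are independent, the output on $G$ is close to $0$. If they share the sign, the output is exact. For a general PE, however, there is no symmetry group to align. Nor can the nodes share one sample, since a sample contains only a fraction $\alpha$ of them.

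### 4.3 Transferable Graph Transformers

**Assumption 1 (Smooth architecture).** The weights range over a compact subset $\Theta$ of a Euclidean space, and the maps $F_\ell,\gamma_\ell,\nu_\ell$ are infinitely differentiable.

This covers softmax, GELU, tanh and regularized layer normalization. By the *architecture* we mean these maps, their dimensions and $\Theta$.

**Assumption 2 (Comparable masks).** Errors are averaged with a probability vector $\mu$ on $\mathcal V$. With $\mu_v^\ell=d_v^\ell/(N\bar d^\ell)$, we have $\kappa^{-1}\mu_v^\ell\le\mu_v\le\kappa\mu_v^\ell$ for all $v$ and $\ell$.

If all layers share a mask, we take $\mu=\mu^1$, and the assumption holds with $\kappa=1$ on **every** graph. If dense and sparse layers are mixed, it holds with uniform $\mu$ and $\kappa$ equal to the ratio of the largest to the smallest degree.

For a function of the weights, put $\|Y\|_\Theta=\sup_{\theta\in\Theta}\big(\|Y(\theta)\|+\|\nabla Y(\theta)\|\big)$. Throughout, $C$ denotes a constant that depends only on the architecture and $\kappa$.

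**Theorem 1 (Transferability with an arbitrary PE).** *Under Assumptions 1 and 2, for every graph $G$, every $\alpha\in(0,1]$ and every positional encoder $\Psi$, there is a synchronization such that*

$$
\sum_{v}\mu_v\,\mathbb E\,\big\|\Phi_G(\,\cdot\,,Z^\star)_v-Y_v(\omega_v)\big\|_\Theta\le\frac{C}{\sqrt D}. \tag{2}
$$

The proof is in Appendix C. The bound involves no eigengap, no intrinsic dimension and no PE error. It also contains no factor $\log(1/\alpha)$, so the deployed graph may be arbitrarily larger than the training graphs. For dense attention trained on $n=\alpha N$ nodes, the error is $O(n^{-1/2})$.

Since the synchronization does not depend on the weights, the theorem applies to training. For node losses $c_v:\mathbb R^r\to\mathbb R$, which may contain arbitrary labels, define

$$
\mathcal R_{\rm tr}(\theta)=\mathbb E\sum_{v\in S}\frac{\mu_v}{\alpha}\,c_v\big(Y_v(\omega)(\theta)\big),\qquad
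\mathcal R_G(\theta)=\mathbb E\sum_v\mu_v\,c_v\big(\Phi_G(\theta,Z^\star)_v\big).
$$

**Corollary 2 (Transfer of the risk).** *For the synchronization of Theorem 1 and all $1$-Lipschitz losses,*

$$\sup_\Theta|\mathcal R_G-\mathcal R_{\rm tr}|\le C/\sqrt D.$$

*Hence every $\epsilon$-minimizer of $\mathcal R_{\rm tr}$ is an $(\epsilon+2C/\sqrt D)$-minimizer of $\mathcal R_G$. If the losses also have $1$-Lipschitz gradients, then $\sup_\Theta\|\nabla\mathcal R_G-\nabla\mathcal R_{\rm tr}\|\le C/\sqrt D$.*

When the PE does converge, synchronization is unnecessary.

**Corollary 3 (Inheritance).** *Let $Z'$ be any fixed encoding of $G$ with values in the unit ball, for instance a recomputed one. Put $\Delta_\Psi=\sum_v\mu_v\mathbb E_{\mathbb P_v}\|z_v(\omega)-z'_v\|$. Then*

$$
\sum_v\mu_v\,\mathbb E_{\mathbb P_v}\big\|\Phi_G(\,\cdot\,,Z')_v-Y_v(\omega)\big\|_\Theta\le C\big(\Delta_\Psi+D^{-1/2}\big).
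$$

**Remark 1.** One could predict at each node by running the model on a separate subgraph. The outputs at different nodes would then be mutually inconsistent, as in the example of the random sign. Theorem 1 produces one consistent output on all of $G$. In particular, it controls smooth losses averaged over the edges of a mask, such as embedding or cut objectives, because one more layer of the form (1) computes them.

**Remark 2.** For a single weight vector, and without the gradient term, Theorem 1 needs the $F_\ell$ to be only locally Lipschitz. This covers ReLU feedforward blocks (Appendix C.1).

## 5 Synchronization of Positional Encodings

### 5.1 Synchronization of signals

Theorem 1 follows from a statement about linear maps. Let $\mathcal H,\mathcal H'$ be separable real Hilbert spaces. An *aggregation of size $\tau$* on a mask $W$ is given by fixed operators $A_{vu}:\mathcal H\to\mathcal H'$ of Hilbert–Schmidt norm at most $\tau$. It acts on the full graph and on a sample by

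$$
(\mathcal Af)_v=\sum_uP_{vu}A_{vu}f_u,\qquad
(\mathcal A^Sf)_v=\frac{\sum_{u\in S}W_{vu}A_{vu}f_u}{\sum_{u\in S}W_{vu}}.
$$

The second expression is defined for every $v\in\mathcal V$, sampled or not, again with $0/0=0$. Averaging vectors in $\mathbb R^w$ is an aggregation of size $\sqrt w$.

**Theorem 4 (Synchronization nearly commutes with aggregation).** *Let $\mathcal A_1,\dots,\mathcal A_L$ be aggregations of size $\tau$ on masks $W^1,\dots,W^L$ that satisfy Assumption 2. Let $f_u^\ell(\omega)$, $u\in S$, be arbitrary measurable vectors of norm at most one, and put $m_v^\ell(\omega)=(\mathcal A_\ell^Sf^\ell(\omega))_v$. There is a joint law of a reference sample $\omega\sim\mathbb P$ and a synchronization $(\omega_v)$ such that, with $\tilde f_u^\ell=f_u^\ell(\omega_u)$,*

$$
\sum_{\ell,v}\mu_v\,\mathbb E\Big[\big\|(\mathcal A_\ell\tilde f^\ell)_v-m_v^\ell(\omega)\big\|+\big\|m_v^\ell(\omega)-m_v^\ell(\omega_v)\big\|\Big]\le\frac{110\,\kappa^3L^{3/2}\tau}{\sqrt D}. \tag{3}
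$$

The proof is in Appendix B. By duality, any obstruction to (3) yields a signal whose aggregate tells a typical node whether it was sampled. Lemma 7 shows that there is no such signal, even if it is designed with full knowledge of $S$.

### 5.2 The optimal rate

For convolutional layers the constants are explicit, and the dependence on the width is sharp. We write $\mathsf W_1$ for the Wasserstein distance.

**Theorem 5 (Sharp rate).**

*(a) Fix the weights, let all layers share a mask, and let $\gamma_\ell\equiv1$. Suppose that $\nu^\ell_{vu}$ is a $1$-Lipschitz function of $h_u^{\ell-1}$ alone and lies in the unit ball of $\mathbb R^w$. Suppose also that*

$$\|F_\ell(a,b)-F_\ell(a',b')\|\le\lambda_1\|a-a'\|+\lambda_2\|b-b'\|,$$

*and put $\Lambda=\max\{1,\lambda_1+\lambda_2\}$. Then every PE on every graph has a synchronization with*

$$
\sum_v\mu_v\,\mathbb E\big\|\Phi_G(Z^\star)_v-Y_v(\omega_v)\big\|\le110\,\Lambda^LL^{3/2}\sqrt{w/D}.
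$$

*(b) Consider the layer that outputs the mean of the encodings, so that $L=\Lambda=1$ and $w=q$. For every $q$, every multiple $N$ of $2q$ and every $\alpha\le\frac12$, there are a graph on $N$ nodes and a deterministic equivariant PE with the following property. Every random encoding $Z'$ of $G$, synchronized or not, satisfies*

$$
\sum_v\mu_v\,\mathsf W_1\big(\operatorname{Law}\Phi_G(Z')_v,\ \operatorname{Law}_{\mathbb P_v}Y_v\big)\ge\tfrac1{16}\min\big\{1,\sqrt{q/D}\big\}.
$$

The proof is in Appendix D. Part (b) with $q=1$ shows that the rate in Theorem 1 cannot be improved.

### 5.3 Computing a synchronization

Fix trained weights $\theta\in\Theta$ and an integer $R\ge1$.

1. Draw independent *references* $\omega^1,\dots,\omega^R\sim\mathbb P$. For each node $v$, draw independent *candidates* $\omega_v^1,\dots,\omega_v^R\sim\mathbb P_v$. Different nodes may share candidates. If $1/\alpha$ is an integer, $R$ random partitions of $\mathcal V$ into $1/\alpha$ parts supply all of them.
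2. Choose a doubly stochastic $R\times R$ matrix $\Pi_v$ for each node by minimizing the convex function (11) of Appendix E. This function asks that the candidates assigned to a reference reproduce its messages and keep their own outputs.
3. Draw one index $I$ uniformly from $\{1,\dots,R\}$. Each node $v$ independently takes $\omega_v=\omega_v^j$ with probability $\Pi_v(I,j)$.

**Theorem 6 (Constructive synchronization).** *Under Assumptions 1 and 2, this procedure outputs a synchronization, and*

$$
\sum_v\mu_v\,\mathbb E\big\|\Phi_G(\theta,Z^\star)_v-Y_v(\omega_v)(\theta)\big\|\le C\big(D^{-1/2}+R^{-1/(q+r+2)}\big).
$$

The program has $NR^2$ variables. The choice $R=\lceil D^{(q+r+2)/2}\rceil$ attains the optimal rate and does not grow with $N$ at a fixed training degree.

## 6 Conclusions

Convergence of the PE is sufficient for a GT to transfer, but it is not necessary. Any bounded encoding can be carried from random training subgraphs to the graph they came from, with an error governed by the training degree. The advantage of a convergent encoding is that it can simply be recomputed on the large graph.

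## 7 Limitations

Our bounds are averages over nodes and over randomness, not guarantees for the worst node. Masks must be restrictions of those of the large graph. Thus a kernel bandwidth must be the same at both sizes, and a multi-hop mask must be computed before sampling. For sparse attention the bounds are informative only when the sampled degree is large. The constant in Theorem 1 grows rapidly with the size of the architecture, and our bound on $R$ is exponential in $q+r$. We have not tested the procedure experimentally.

## References

- N. Alon, W. Fernandez de la Vega, R. Kannan, M. Karpinski. Random sampling and approximation of MAX-CSPs. *JCSS*, 2003.
- B. Barak, M. Hardt, T. Holenstein, D. Steurer. Subsampling mathematical relaxations and average-case complexity. *SODA*, 2011.
- P. Bartlett, S. Mendelson. Rademacher and Gaussian complexities: risk bounds and structural results. *JMLR*, 2002.
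- X. Bei, W. Wu. The optimizer's windfall: bounding hindsight gain under random restrictions. arXiv:2611.03468, 2026.
- I. Bender, R. Krauthgamer. Optimal sample complexity for Max-Cut. arXiv:2611.03205, 2026.
- S. Chatterjee. An error bound in the Sudakov–Fernique inequality. arXiv preprint, 2005.
- O. Goldreich, S. Goldwasser, D. Ron. Property testing and its connection to learning and approximation. *JACM*, 1998.
- S. He. Testing MAX-CUT in the adjacency matrix model: tight non-adaptive bounds and a cubic adaptive lower bound. arXiv:2611.00682, 2026.
- Y. Huang et al. On the stability of expressive positional encodings for graphs. *ICLR*, 2024.
- C. Kanatsoulis et al. Learning efficient positional encodings with graph neural networks. *ICLR*, 2025.
- N. Keriven, A. Bietti, S. Vaiter. Convergence and stability of graph convolutional networks on large random graphs. *NeurIPS*, 2020.
- N. Keriven, S. Vaiter. What functions can graph neural networks compute on random graphs? The role of positional encoding. *NeurIPS*, 2023.
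- T. Le, S. Jegelka. Limits, approximation and size transferability for GNNs on sparse graphs via graphops. *NeurIPS*, 2023.
- R. Levie et al. Transferability of spectral graph convolutional neural networks. *JMLR*, 2021.
- E. Levin, V. Chandrasekaran. Any-dimensional learning by sampling. arXiv:2607.07680, 2026.
- T. Liang, A. Rakhlin, K. Sridharan. Learning with square loss: localization through offset Rademacher complexity. *COLT*, 2015.
- D. Lim et al. Sign and basis invariant networks for spectral graph representation learning. *ICLR*, 2023.
- J. Porras-Valenzuela, Z. Wang, T. Shang, Y. Wang, A. Ribeiro. Size-transferability of graph transformers with convolutional positional encodings. arXiv:2602.15239, 2026.
- L. Ruiz, L. Chamon, A. Ribeiro. Graphon neural networks and the transferability of graph neural networks. *NeurIPS*, 2020.
- M. Talagrand. Embedding subspaces of $L_1$ into $\ell_1^N$. *Proc. AMS*, 1990.
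- R. Vitale. Some comparisons for Gaussian processes. *Proc. AMS*, 2000.

## Appendix A: Preliminaries

We use three standard theorems, all in finite form.

**Kantorovich–Rubinstein duality.** Let $\mathbb P,\mathbb Q$ be laws on a finite set with a pseudometric $\rho$. The minimum of $\mathbb E\rho$ over their couplings equals the maximum of $\mathbb E_{\mathbb Q}\psi-\mathbb E_{\mathbb P}\psi$ over functions $\psi$ that are $1$-Lipschitz for $\rho$.

**Minimax theorem.** Suppose a function is affine in each of two variables, and these range over compact convex subsets of finite-dimensional spaces. Then its min-max equals its max-min.

**Sudakov–Fernique inequality** (Vitale, 2000; Chatterjee, 2005). Let $X,X'$ be finite Gaussian vectors with $\mathbb EX_i=\mathbb EX'_i$ and $\operatorname{Var}(X_i-X_j)\le\operatorname{Var}(X'_i-X'_j)$ for all $i,j$. Then $\mathbb E\max_iX_i\le\mathbb E\max_iX'_i$.

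For the mask of layer $\ell$, dropping the index on $W$, $P$ and $d$, we have

$$
\mu_v^\ell P_{vu}=\frac{W_{vu}}{N\bar d}=\mu_u^\ell P_{uv},\qquad \sum_v\mu_vP_{vu}\le\kappa^2\mu_u. \tag{4}
$$

Since $W_{vu}\le1$ and the square root is concave,

$$
\sum_uP_{vu}^2\le\frac1{d_v},\qquad\sum_v\frac{\mu_v^\ell}{\sqrt{d_v}}\le\frac1{\sqrt{\bar d}},\qquad\sum_v\frac{\mu_v^\ell}{d_v}=\frac1{\bar d}. \tag{5}
$$

## Appendix B: Proof of Signal Synchronization

### B.1 Aggregates do not reveal membership in the sample

**Lemma 7.** *Let $D\ge1$, and let $\omega$ range over a finite set $\Omega$. Let $\mathcal B_1,\dots,\mathcal B_K$ be aggregations of size $\tau$, each on one of the masks $W^\ell$. Let $\phi^k(\omega)$ be signals on $\mathcal V$ with*

$$\|\phi_t^k(\omega)\|\le w_t:=1+\mathbf 1_{t\in S}/\alpha .$$

*Define*

$$\rho_u(\omega,\omega')=\sum_k\big\|(\mathcal B_k\phi^k(\omega))_u-(\mathcal B_k\phi^k(\omega'))_u\big\|.$$

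*Then there are couplings $\Gamma_u$ of $\mathbb P$ and $\mathbb P_u$ with $\sum_u\mu_u\mathbb E_{\Gamma_u}\rho_u\le36\,\kappa K^{3/2}\tau/\sqrt D$.*

*Proof.* **Step 1: duality.** The density of $\mathbb P_u$ with respect to $\mathbb P$ is $\mathbf 1_{u\in S}/\alpha$. By Kantorovich–Rubinstein duality, there are functions $\psi_u$, each $1$-Lipschitz for $\rho_u$, such that the least possible value of $\sum_u\mu_u\mathbb E_{\Gamma_u}\rho_u$ is

$$Q=\mathbb E\sum_u\mu_u\Big(\frac{\mathbf 1_{u\in S}}\alpha-1\Big)\psi_u(\omega).$$

**Step 2: halving.** Put $i_*=\lceil\log_2(1/\alpha)\rceil$ and $\beta_i=\min\{1,2^i\alpha\}$. Give the nodes independent uniform marks in $[0,1]$, and let $S_i$ be the set of nodes with mark at most $\beta_i$. Then $S_{i_*}=\mathcal V$. Draw $\omega$ conditionally on $S=S_0$. Telescoping gives $Q=\sum_{i=1}^{i_*}Q_i$, where

$$
Q_i=\mathbb E\sum_{u\in S_i}a_u\eta_u\psi_u(\omega),\qquad a_u=\frac{\mu_u}{\beta_i},\qquad\eta_u=\frac{\beta_i}{\beta_{i-1}}\mathbf 1_{u\in S_{i-1}}-1.
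$$

Fix $i$, write $\beta=\beta_i$, and let $\mathbb E_i$ denote expectation given $S_i$. Given $S_i$, the variables $\eta_u$, $u\in S_i$, are independent, centered, and in $[-1,1]$.

**Step 3: Gaussian comparison.** For numbers $\lambda_{kt}>0$ that depend only on $S_i$, define the offset

$$p(\omega')=\tfrac34\sum_{k,t}\lambda_{kt}\|\phi_t^k(\omega')\|^{4/3}.$$

However $\omega$ depends on $\eta$,

$$
\sum_{u\in S_i}a_u\eta_u\psi_u(\omega)\le p(\omega)+\max_{\omega'\in\Omega}\Big[\sum_{u\in S_i}a_u\eta_u\psi_u(\omega')-p(\omega')\Big]. \tag{6}
$$

The maximum is a convex function of $\eta$. Its expectation does not decrease when each $\eta_u$ is replaced by an independent random sign, because a convex function on $[-1,1]$ lies below its chord. It again does not decrease when each sign is replaced by $c\,\xi_u$, where $\xi_u$ is standard Gaussian and $c=\sqrt{\pi/2}$. This is Jensen's inequality, since $\mathbb E[c\,\xi_u\mid\operatorname{sign}\xi_u]=\operatorname{sign}\xi_u$.

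Let $B^k_{ut}$ and $P^k_{ut}$ denote the operators and the normalized mask of $\mathcal B_k$. Let $\Xi_{uk}$ be independent standard Gaussian vectors, where $\Xi_{uk}$ lies in the finite-dimensional span of the vectors $B_{ut}^k\phi_t^k(\omega')$. By Cauchy–Schwarz,

$$
|\psi_u(\omega')-\psi_u(\omega'')|^2\le K\sum_k\big\|(\mathcal B_k\phi^k(\omega'))_u-(\mathcal B_k\phi^k(\omega''))_u\big\|^2 .
$$

The Sudakov–Fernique inequality, with common mean $-p(\omega')$, therefore lets us replace $c\,\xi_u\psi_u(\omega')$ by $c\sqrt K\sum_k\langle\Xi_{uk},(\mathcal B_k\phi^k(\omega'))_u\rangle$. So the expected maximum in (6) is at most

$$
\mathbb E_i\max_{\omega'}\sum_{k,t}\Big[\langle\zeta_{kt},\phi_t^k(\omega')\rangle-\tfrac34\lambda_{kt}\|\phi_t^k(\omega')\|^{4/3}\Big]\le\sum_{k,t}\frac{\mathbb E_i\|\zeta_{kt}\|^4}{4\lambda_{kt}^3},
$$

where $\zeta_{kt}=c\sqrt K\sum_{u\in S_i}a_uP^k_{ut}(B^k_{ut})^*\Xi_{uk}$ and the last step is Young's inequality.

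Put $\sigma_{kt}^2=\sum_{u\in S_i}(a_uP_{ut}^k)^2$. The Hilbert–Schmidt bound gives $\mathbb E_i\|\zeta_{kt}\|^2\le c^2K\tau^2\sigma_{kt}^2$. A centered Gaussian vector satisfies $\mathbb E\|\zeta\|^4\le3(\mathbb E\|\zeta\|^2)^2$, and $3^{1/4}c<2$. Now take $\mathbb E_i$ in (6) and optimize each $\lambda_{kt}$, using $\inf_{\lambda>0}\big(\frac{a^4}{4\lambda^3}+\frac34\lambda b^{4/3}\big)=ab$. This yields

$$
Q_i\le2\sqrt K\,\tau\sum_{k,t}\mathbb E\Big[\sigma_{kt}\big(\mathbb E_iw_t^{4/3}\big)^{3/4}\Big]. \tag{7}
$$

**Step 4: summing the scales.** A node of $S_i$ belongs to $S$ with conditional probability $\alpha/\beta$. By Minkowski's inequality,

$$
\big(\mathbb E_iw_t^{4/3}\big)^{3/4}\le1+\frac{\mathbf 1_{t\in S_i}}\alpha\Big(\frac\alpha\beta\Big)^{3/4}\le\Big(\frac\beta\alpha\Big)^{1/4}\Big(1+\frac{\mathbf 1_{t\in S_i}}\beta\Big).
$$

Fix $k$, and let $W$ be the mask of $\mathcal B_k$. By Assumption 2, (4) and $W_{ut}^2\le W_{ut}$,

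$$\sigma_{kt}\le\frac\kappa{\beta N\bar d}\Big(\sum_{u\in S_i}W_{ut}\Big)^{1/2}.$$

The inner sum has mean at most $\beta d_t+1$, both unconditionally and given $t\in S_i$. Using Jensen's inequality twice, and $\beta\bar d\ge D\beta/\alpha\ge1$, we get

$$
\sum_t\mathbb E\Big[\sigma_{kt}\Big(1+\frac{\mathbf 1_{t\in S_i}}\beta\Big)\Big]\le\frac{2\kappa\sqrt{\beta\bar d+1}}{\beta\bar d}\le\frac{2\sqrt2\,\kappa}{\sqrt D}\Big(\frac\beta\alpha\Big)^{-1/2}.
$$

Thus (7) gives $Q_i\le4\sqrt2\,\kappa K^{3/2}\tau D^{-1/2}(\beta_i/\alpha)^{-1/4}$. Finally, $\beta_i/\alpha\ge2^{i-1}$ for $1\le i\le i_*$, and $4\sqrt2/(1-2^{-1/4})<36$. ∎

### B.2 Proof of Theorem 4

The left side of (3) never exceeds $4L\tau$, so assume $D\ge1$ and $\tau>0$.

**Reduction to a finite space.** Approximate the signals in $L^1(\mathbb P)$ by signals with finitely many values in the unit ball. Since $\mathbb P_v\le\mathbb P/\alpha$, this changes the left side of (3) by an arbitrarily small amount, uniformly over couplings. A coupling of the finitely many values of $(S,f)$ extends to a coupling of training samples: draw each sample conditionally on its value. It therefore suffices to prove (3), with $107$ in place of $110$, when $\omega$ ranges over finitely many atoms of positive probability.

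**A convex problem.** Extend $f^\ell(\omega)$ by zero outside $S$, and put $b_v^\ell(\omega)=(\mathcal A_\ell f^\ell(\omega))_v/\alpha$. Let $\Gamma=(\Gamma_u)$ be a family in which $\Gamma_u$ couples $\omega\sim\mathbb P$ with $\omega_u\sim\mathbb P_u$. The conditional mean

$$\hat f_u^\ell(\omega)=\mathbb E_{\Gamma_u}\big[f_u^\ell(\omega_u)\mid\omega\big]$$

is linear in $\Gamma$. Define

$$
\mathcal J(\Gamma)=\sum_{\ell,v}\mu_v^\ell\Big(\mathbb E\big\|b_v^\ell(\omega)-(\mathcal A_\ell\hat f^\ell(\omega))_v\big\|+\mathbb E_{\Gamma_v}\big\|b_v^\ell(\omega)-b_v^\ell(\omega_v)\big\|\Big).
$$

Replace the first norm by the inner product with a vector $g_v^\ell(\omega)$ of norm at most one, and call the result $\mathcal L(\Gamma,g)$. We may take $g_v^\ell(\omega)$ in the span of the finitely many vectors $A^\ell_{vu}f^\ell_u(\omega')$. Then $\mathcal J=\max_g\mathcal L$, and the minimax theorem gives $\min_\Gamma\mathcal J=\max_g\min_\Gamma\mathcal L$.

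**Bounding the dual.** Fix $g$, and put $\check g_u^\ell(\omega)=\sum_vP_{uv}^\ell(A^\ell_{vu})^*g_v^\ell(\omega)$. This is again an aggregation of size $\tau$, applied to $g^\ell(\omega)$. By (4) and the formula for the density of $\mathbb P_u$,

$$
\begin{aligned}
\mathbb E\sum_v\mu_v^\ell\big\langle g_v^\ell(\omega),b_v^\ell(\omega)\big\rangle&=\sum_u\mu_u^\ell\,\mathbb E_{\Gamma_u}\big\langle\check g_u^\ell(\omega_u),f_u^\ell(\omega_u)\big\rangle,\\
\mathbb E\sum_v\mu_v^\ell\big\langle g_v^\ell(\omega),(\mathcal A_\ell\hat f^\ell(\omega))_v\big\rangle&=\sum_u\mu_u^\ell\,\mathbb E_{\Gamma_u}\big\langle\check g_u^\ell(\omega),f_u^\ell(\omega_u)\big\rangle.
\end{aligned}
$$

Subtracting, and using $\|f_u^\ell\|\le1$ and $\mu^\ell\le\kappa\mu$,

$$
\mathcal L(\Gamma,g)\le\kappa\sum_u\mu_u\,\mathbb E_{\Gamma_u}\sum_\ell\Big(\|\check g_u^\ell(\omega)-\check g_u^\ell(\omega_u)\|+\|b_u^\ell(\omega)-b_u^\ell(\omega_u)\|\Big).
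$$

Apply Lemma 7 to the $K=2L$ signals $g^\ell$ and $f^\ell/\alpha$. It provides a $\Gamma$ for which the right side is at most $102\,\kappa^2L^{3/2}\tau/\sqrt D$. Since $g$ was arbitrary, the same number bounds $\min_\Gamma\mathcal J$.

**Rounding.** Take a minimizer $\Gamma$. Draw $\omega\sim\mathbb P$, and then draw the $\omega_u$ independently from $\Gamma_u(\cdot\mid\omega)$. This is a synchronization. By conditional independence and (5),

$$\mathbb E\big\|(\mathcal A_\ell(\tilde f^\ell-\hat f^\ell))_v\big\|\le\tau/\sqrt{d_v^\ell}.$$

The $\mu^\ell$-average of this bound is at most $\tau/\sqrt D$.

**Normalization.** Put $s_v^\ell=\alpha^{-1}\sum_{u\in S}P^\ell_{vu}$. Then $b_v^\ell=s_v^\ell m_v^\ell$, so $\|b_v^\ell-m_v^\ell\|\le\tau|s_v^\ell-1|$. Under $\mathbb P$, the variable $s_v^\ell$ has mean one and variance at most $1/(\alpha d_v^\ell)$. Conditioning on $v\in S$ changes only the term $u=v$, by at most $1/(\alpha d_v^\ell)$. By (5), the $\mu^\ell$-average of $\mathbb E\|b_v^\ell-m_v^\ell\|$ is thus at most $\tau/\sqrt D$ under $\mathbb P$, and at most $2\tau/\sqrt D$ under $\mathbb P_v$.

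To pass from $\mathcal J$ to (3), we replace $\hat f$ by $\tilde f$ once, $b(\omega)$ by $m(\omega)$ twice, and $b(\omega_v)$ by $m(\omega_v)$ once. This costs at most $5\tau/\sqrt D$ per layer. Since $\mu\le\kappa\mu^\ell$, we obtain (3) with the constant $107$. ∎

## Appendix C: Proofs of Graph Transformer Transferability

### C.1 Attention as an aggregation

Attention is not linear in the features. It becomes linear when each node sends a whole function of the weights, the query and the pair feature.

**Periodization.** Each attention output is zero or a convex combination of values. By induction over the layers, some $B$ depending only on the architecture therefore bounds every scalar argument of $F_\ell,\gamma_\ell,\nu_\ell$, on every graph and for all $\theta$ within distance one of $\Theta$. Pass each scalar argument through a smooth $4B$-periodic function that is the identity on $[-B,B]$. This changes no output near $\Theta$. We may thus assume that all the maps are periodic, have bounded derivatives of every order, and satisfy $\gamma_\ell\ge\gamma_0$ for some $\gamma_0\in(0,1]$.

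**Messages.** Regard a feature as a function $h(\theta)$ on a torus. For such an $h$, and for a function $m=(m_0,m_1)$ of $(\theta,a)$, define

$$
\begin{aligned}
M_\ell[h](\theta,a,e)&=\big(\gamma_\ell-1,\ \gamma_\ell\nu_\ell\big)(\theta,a,h(\theta),e),\\
T_\ell[h,m](\theta)&=F_\ell\Big(\theta,\ h(\theta),\ \frac{m_1}{1+m_0}(\theta,h(\theta))\Big).
\end{aligned}
$$

Let $A_{vu}$ restrict a function of $(\theta,a,e)$ to $e=e_{vu}$, and let $\mathcal A_\ell$ be the resulting map on the mask $W^\ell$. Then (1) is exactly

$$
m_v^\ell=\big(\mathcal A_\ell^SM_\ell[h^{\ell-1}]\big)_v,\qquad h_v^\ell=T_\ell[h_v^{\ell-1},m_v^\ell]. \tag{8}
$$

This includes the case of an empty neighborhood, where $m_v^\ell=0$.

Call a message *admissible* for layer $\ell$ if it arises as some $m_v^\ell$ in (8), with $v$ sampled or not. Admissible messages satisfy $1+m_0\ge\gamma_0$. Call a feature admissible if it is obtained from an input $(x,z)$ by successively applying the maps $T_\ell$ with admissible messages. Averaging does not increase $C^j$ norms. By the chain rule and induction on $\ell$, all admissible features, their images under $M_\ell$, and all admissible messages therefore have $C^j$ norms bounded in terms of $j$ and the architecture.

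For admissible arguments, the chain rule and these bounds with $j=2$ give

$$
\begin{aligned}
\|M_\ell[h]-M_\ell[h']\|_{C^1}&\le C\|h-h'\|_{C^1},\\
\|T_\ell[h,m]-T_\ell[h',m']\|_{C^1}&\le C\big(\|h-h'\|_{C^1}+\|m-m'\|_{C^1}\big).
\end{aligned} \tag{9}
$$

**Hilbert spaces.** Let $s$ be the dimension of $(\theta,a,e)$ in layer $\ell$. Let $\mathcal H$ be the periodic Sobolev space $H^{2s+1}$ in the variables $(\theta,a,e)$. Rescale its norm so that $\|M_\ell[h]\|_{\mathcal H}\le1$ for all admissible $h$. Let $\mathcal H'$ be the space $H^{s+1}$ in the variables $(\theta,a)$. By Sobolev embedding, $\|m\|_{C^1}\le C\|m\|_{\mathcal H'}$.

The normalized real Fourier modes form an orthonormal basis of $\mathcal H$. A mode of frequency $j\in\mathbb Z^s$ has $C^{s+1}$ norm at most $C(1+|j|)^{-s}$, and so does its restriction. Hence

$$\|A_{vu}\|_{\rm HS}^2\le C\sum_{j\in\mathbb Z^s}(1+|j|)^{-2s}\le C .$$

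Each $\mathcal A_\ell$ is thus an aggregation whose size depends only on the architecture.

**Frozen weights.** If $\theta$ is fixed, omit it from the variables. Features are then vectors, their $C^1$ norm is the Euclidean norm, and $M_\ell$ is Lipschitz as a map into $\mathcal H$. No derivative of $F_\ell$ is used, so local Lipschitz continuity suffices. This justifies Remark 2.

### C.2 Stability

**Lemma 8.** *Let $\bar h^\ell$ be the features on $G$ with encoding $(z_v)$. Let $\tilde h_v^0=(x_v,\tilde z_v)$ and $\tilde h_v^\ell=T_\ell[\tilde h_v^{\ell-1},\tilde m_v^\ell]$, where the $\tilde m_v^\ell$ are any admissible messages. Then*

$$
\sum_v\mu_v\|\bar h_v^L-\tilde h_v^L\|_{C^1}\le C\sum_v\mu_v\Big(\|z_v-\tilde z_v\|+\sum_\ell\big\|(\mathcal A_\ell M_\ell[\tilde h^{\ell-1}])_v-\tilde m_v^\ell\big\|_{\mathcal H'}\Big). \tag{10}
$$

*Proof.* Put $\epsilon_v^\ell=\|\bar h_v^\ell-\tilde h_v^\ell\|_{C^1}$. By (8) with $S=\mathcal V$, (9) and the Sobolev embedding,

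$$
\epsilon_v^\ell\le C\Big(\epsilon_v^{\ell-1}+\sum_uP^\ell_{vu}\epsilon_u^{\ell-1}+\big\|(\mathcal A_\ell M_\ell[\tilde h^{\ell-1}])_v-\tilde m_v^\ell\big\|_{\mathcal H'}\Big).
$$

Multiply by $\mu_v$, sum over $v$ using (4), and iterate over $\ell$. ∎

### C.3 Proof of Theorem 1

Let $h_u^\ell(\omega)$ be the features on the training sample $\omega$. Apply Theorem 4 to $f_u^\ell(\omega)=M_\ell[h_u^{\ell-1}(\omega)]$, and take the resulting synchronization. In Lemma 8 set

$$z=\tilde z=Z^\star,\qquad\tilde m_v^\ell=m_v^\ell(\omega_v).$$

By (8), $\tilde h_v^\ell=h_v^\ell(\omega_v)$ for every $\ell$. Hence $M_\ell[\tilde h^{\ell-1}]=\tilde f^\ell$ and $\tilde h_v^L=Y_v(\omega_v)$. By the triangle inequality and (3), the right side of (10) has expectation at most $C/\sqrt D$. Since $\|\cdot\|_\Theta\le C\|\cdot\|_{C^1}$, this proves (2). ∎

### C.4 Proofs of Corollaries 2 and 3

Since $\omega_v\sim\mathbb P_v$, we have $\mathcal R_{\rm tr}(\theta)=\sum_v\mu_v\,\mathbb E\,c_v(Y_v(\omega_v)(\theta))$. The bound on the risks follows from (2). The bound on their gradients follows from (2), the chain rule, and the uniform bound on $\nabla Y_v$ from Appendix C.1.

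For Corollary 3, repeat the proof of Theorem 1 with $z=Z'$ and $\tilde z=Z^\star$. The first term on the right of (10) then has expectation $C\Delta_\Psi$. ∎

## Appendix D: Proof of Theorem 5

**(a)** Apply Theorem 4 with $\kappa=1$, with $A_{vu}$ the identity of $\mathbb R^w$, and with $f_u^\ell=\nu_\ell(h_u^{\ell-1})$. Let $\bar h^\ell$ be the features on $G$ with encoding $Z^\star$, and put

$$
E_\ell=\sum_v\mu_v\mathbb E\|\bar h_v^\ell-h_v^\ell(\omega_v)\|,\qquad r_\ell=\sum_v\mu_v\mathbb E\|(\mathcal A_\ell\tilde f^\ell)_v-m_v^\ell(\omega_v)\|.
$$

Then $E_0=0$. Since $\mu$ is stationary for $P$,

$$E_\ell\le\lambda_1E_{\ell-1}+\lambda_2(E_{\ell-1}+r_\ell)\le\Lambda(E_{\ell-1}+r_\ell).$$

So $E_L\le\Lambda^L\sum_\ell r_\ell$, and (3) with $\tau=\sqrt w$ gives the claim.

**(b)** Use the all-ones mask, so that $D=\alpha N$ and $\mu$ is uniform. Split the nodes into $2q$ groups of equal size, whose features are the $2q$ signed coordinate vectors of $\mathbb R^q$.

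By comparison of volumes, a maximal $\frac12$-separated subset of the unit ball of $\mathbb R^q$ has at least $2^q$ points. Choose distinct points $y(\sigma)$ from it, one for each $\sigma\in\{0,1\}^q$. Put $X=\sum_{u\in S}x_u$ and $\sigma_i=\mathbf 1_{X_i>0}$. The encoder gives every sampled node the vector $y(\sigma)$, so $Y_v=y(\sigma)$.

Pair each node $v$ whose feature is the $i$-th coordinate vector with a node $v'$ of the opposite feature. Let

$$\delta=\mathbb P_v(X_i>0)-\mathbb P_{v'}(X_i>0).$$

By separation, the training laws of $Y_v$ and $Y_{v'}$ are at $\mathsf W_1$-distance at least $\delta/2$. On $G$, the two nodes have the same output, whatever $Z'$ is. By the triangle inequality, the average error is at least $\delta/4$.

It remains to bound $\delta$. Put $\lambda=D/q$. Summing over the nodes of the two groups gives $\mathbb E[X_i\mathbf 1_{X_i>0}]=\lambda\delta/2$. Since $X_i$ is symmetric, $\delta=\mathbb E|X_i|/\lambda$.

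The variable $X_i$ is a sum of independent symmetric variables with values in $\{-1,0,1\}$, one for each pair. Its variance is $b=\lambda(1-\alpha)\in[\lambda/2,\lambda]$, and $\mathbb EX_i^4\le3b^2+b$. Hölder's inequality gives $\mathbb E|X_i|\ge b^{3/2}/(\mathbb EX_i^4)^{1/2}\ge b/\sqrt{3b+1}$. Therefore

$$
\delta\ge\frac1{2\sqrt{3\lambda+1}}\ge\frac14\min\big\{1,\sqrt{q/D}\big\}.\qquad∎
$$

## Appendix E: Proof of Theorem 6

Freeze $\theta$ as in Appendix C.1. Define the features that node $v$ computes when it takes its encoding from candidate $j$ and its messages from reference $i$:

$$
h_{vij}^0=(x_v,z_v(\omega_v^j)),\qquad h_{vij}^\ell=T_\ell[h_{vij}^{\ell-1},m_v^\ell(\omega^i)].
$$

These do not depend on $\Pi$. Put $f_u^{\ell,i}=\sum_j\Pi_u(i,j)M_\ell[h_{uij}^{\ell-1}]$, which is linear in $\Pi$. The objective of Step 2 is the convex function

$$
J(\Pi)=\frac1R\sum_{i,v}\mu_v\Big[\sum_\ell\big\|m_v^\ell(\omega^i)-(\mathcal A_\ell f^{\ell,i})_v\big\|_{\mathcal H'}+\sum_j\Pi_v(i,j)\big\|h_{vij}^L-Y_v(\omega_v^j)\big\|\Big]. \tag{11}
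$$

**Marginals.** Given the data of Step 1, the index $j(v)$ selected by $v$ is uniform, because the columns of $\Pi_v$ sum to one. Hence $\omega_v\sim\mathbb P_v$.

**The objective controls the error.** Condition on the data and on $I=i$. Apply Lemma 8 with $z=\tilde z=Z^\star$ and $\tilde m_v^\ell=m_v^\ell(\omega^i)$, so that $\tilde h_v^\ell=h^\ell_{v,i,j(v)}$. The vectors $M_\ell[\tilde h_u^{\ell-1}]$ are bounded, are independent over $u$, and have means $f_u^{\ell,i}$. By (5), replacing them by their means in (10) costs at most $C/\sqrt D$ in expectation. The last term of (11) accounts for the distance from $\tilde h_v^L$ to $Y_v(\omega_v)$. Averaging over $i$ and the data, the error is at most

$$C\big(\mathbb E\min_\Pi J(\Pi)+D^{-1/2}\big).$$

**The minimum is small.** Take the joint law given by Theorem 4 for the signals $f_u^\ell=M_\ell[h_u^{\ell-1}]$. Independently for each $i$, draw auxiliary samples $(\tilde\omega_v^i)_v$ from this law, conditioned on the reference being $\omega^i$. For fixed $v$, both $(\tilde\omega_v^i)_i$ and $(\omega_v^j)_j$ are i.i.d. lists with law $\mathbb P_v$.

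We match the two lists according to the bounded vector $(z_v,Y_v)\in\mathbb R^{q+r}$. Partition its range into $k\le C\epsilon^{-(q+r)}$ cells of diameter at most $\epsilon$, and match points within cells as far as possible. In each list, the number of points in a cell of probability $p$ has mean $Rp$ and variance at most $Rp$. By Cauchy–Schwarz, at most $2\sqrt{kR}$ points remain in expectation, and we match these arbitrarily. With $\epsilon=R^{-1/(q+r+2)}$, the expected average distance between matched points is at most $\epsilon+C\sqrt{k/R}\le C\epsilon$.

Let $\Pi_v$ be the permutation matrix of this matching. If $i$ is matched to $j$ at node $v$, put

$$
\delta_{vi}=\big\|(z_v,Y_v)(\tilde\omega_v^i)-(z_v,Y_v)(\omega_v^j)\big\|+\sum_\ell\big\|m_v^\ell(\omega^i)-m_v^\ell(\tilde\omega_v^i)\big\|_{\mathcal H'}.
$$

Iterating (9) gives $\|h_{vij}^\ell-h_v^\ell(\tilde\omega_v^i)\|\le C\delta_{vi}$ for all $\ell$. So the last term of (11) is at most $C\delta_{vi}$. Moreover, $f_u^{\ell,i}$ is within $C\delta_{ui}$ in $\mathcal H$ of $\tilde f_u^{\ell,i}:=f_u^\ell(\tilde\omega_u^i)$. By (4),

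$$
J(\Pi)\le\frac CR\sum_{i,v}\mu_v\Big(\delta_{vi}+\sum_\ell\big\|m_v^\ell(\omega^i)-(\mathcal A_\ell\tilde f^{\ell,i})_v\big\|_{\mathcal H'}\Big).
$$

By (3) and the matching bound, the expectation of the right side is at most $C(D^{-1/2}+\epsilon)$. This bounds $\mathbb E\min_\Pi J(\Pi)$ and completes the proof. ∎
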